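# Pairwise Robust Pricing through Scenario Reweighting

Claude

*Autonomous unpublished manuscript*

One pricing policy is sometimes called more robust than another if their revenue difference, averaged over the best fraction α of scenarios, outweighs its average over the worst fraction α. We ask whether some policy withstands this comparison against all others. In general none does, and we determine how close a firm can come. We consider T ≥ 2 periods, one price per period, concave revenue, finitely many demand scenarios, unrestricted closed-loop policies, and α ≤ 1/2. Maximizing average revenue can lose the comparison by a factor (1−α)/α, and the worst-case and regret objectives can lose it by an unbounded factor. We prove that maximizing a suitably reweighted average loses by a factor of at most $2^T+2/\sqrt\alpha$, whatever the number of scenarios. We also identify the best possible guarantee up to a relative error that vanishes with α, uniformly in T. For a fixed horizon, it is asymptotic to $1/\sqrt\alpha$. The weights come from a fixed-point argument, and the guarantees hold under the given scenario distribution.

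**Key words:** dynamic pricing; conditional value-at-risk; closed-loop policies; proper efficiency

## 1. Introduction

A firm that sets prices from demand scenarios can maximize average revenue, maximize worst-case revenue, or minimize regret. Each resulting policy is best by its own criterion, so choosing among them requires a separate test. A natural test runs two policies on the same scenarios and examines the difference in revenue, which removes much of the noise common to both.

Cohen et al. (2018) evaluate their sampling-based pricing models in this way. They average the difference over its best 5% and its worst 5% of outcomes, and they regard the model with the larger favorable tail as the more robust one. None of their models optimizes this test. We therefore ask whether there is a policy than which no other is more robust and, if not, by what factor the best policy must lose.

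### 1.1. Contributions

Call a policy κ-unbeaten if no rival's tail gain over it exceeds κ times the rival's tail loss. We study the smallest κ that can be guaranteed in every T-period problem with concave revenue, one price per period, and finitely many scenarios. Both the firm and its rivals may use any closed-loop policy. For T ≥ 2 and tail level α ≤ 1/2, this factor is at most

$$\min\left\{\frac{1-\alpha}{\alpha},\ \frac14\left(\sqrt{2^T}+\sqrt{2^T+4/\sqrt\alpha}\right)^2\right\},$$

and it is at least $1-8\alpha^{1/6}$ times this expression. The lower bound uses only linear demand.

The first term is exactly the worst-case factor of the sample average approximation (SAA). For a fixed horizon and small α, the best guarantee is thus asymptotically the square root of the SAA guarantee. When $2^T\ge1/\alpha$, the SAA guarantee is optimal. The bounds do not depend on the number of scenarios or on the number of decision variables in a policy.

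### 1.2. Literature Review

The ratio of the upper to the lower conditional value-at-risk (CVaR) of an excess return is known in finance as the Rachev ratio (Biglova et al. 2004). Bernardo and Ledoit (2000) relate the best attainable gain–loss ratio to bounds on a pricing density, and one step of our lower bound uses their idea. In that literature the benchmark is given, whereas we choose it. Poursoltani et al. (2024) minimize a risk measure of regret against benchmark policies in multistage programs. Their criterion measures a rival's advantage without weighing it against the rival's own downside. Besbes and Rieger (2026) study a different tail risk, which arises from the randomness of the training sample.

The closest concept to ours is proper efficiency (Geoffrion 1968). With one objective per scenario, it bounds a rival's largest gain by a multiple of its largest loss. Geoffrion's weighted-sum argument gives the multiple N−1 for N scenarios, and its CVaR analogue gives (1−α)/α. We know of no earlier improvement on these bounds for general closed-loop problems. Iancu and Trichakis (2014) and Bertsimas et al. (2020) establish the existence of Pareto efficient robust solutions for static and two-stage linear problems, without bounding such trade-offs. Greenberg (1979) studies an analogous question for supermajority voting, where the threshold depends on the dimension of the policy space.

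Our upper bound uses two classical ideas. The first is that extreme martingale measures branch very little (see Dubins 1962, Jacod and Shiryaev 1998). The second is to place weight on the points of greatest sensitivity, as in optimal design and sensitivity sampling (Kiefer and Wolfowitz 1960, Langberg and Schulman 2010). We prove the versions that we need.

**1.2.1. Structure of the Paper.** Section 2 defines the comparison, and section 3 applies it to the standard models. Section 4 states the upper and lower bounds, and section 5 concludes. All proofs are in the Appendix.

## 2. Model

A two-period example shows where the square root comes from. First-period sales fall into many equally likely classes, which say nothing about the future. Second-period demand is $2-p_2/2+\delta_2$, where $\delta_2=1$ with probability α and $\delta_2=0$ otherwise. Suppose the firm charges $p_2=2+q$ with $0<q<1$. The derivative of revenue with respect to this price is $\delta_2-q$.

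A rival that raises the price slightly has a ratio of tail gain to tail loss close to $(1-q)/q$. A rival that lowers it slightly, after just one class of first-period sales, has a ratio close to $\frac{1-\alpha}{\alpha}\cdot\frac{q}{1-q}$. At α = 5%, the average-revenue choice $q=\alpha$ loses to the first rival by a factor of 19. The minimax-regret choice $q=1/2$ loses to the second by the same factor. The best compromise between the two rivals gives $\sqrt{19}$.

In longer problems, one might expect this loss to recur in every period. We will show that it need be paid only once.

### 2.1. Model Definition

Let Ω be a finite set of scenarios with probabilities $P(\omega)>0$, such as an empirical distribution. Information is described by partitions $\mathcal F_0=\{\Omega\},\mathcal F_1,\dots,\mathcal F_{T-1}$, each refining the previous one. They may record past demand shocks, rounded shocks, or other signals.

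A sequence $u=(u_1,\dots,u_T)$ of real functions on Ω is *nonanticipative* if each $u_t$ is constant on the cells of $\mathcal F_{t-1}$. A *policy* is a nonanticipative sequence p whose price $p_t$ lies in a compact interval $I_t$. Its revenue Π(p) is the random variable $\Pi_\omega(p_1(\omega),\dots,p_T(\omega))$.

**ASSUMPTION 1.** *Each $\Pi_\omega$ is finite and concave on an open convex set containing $I_1\times\dots\times I_T$.*

This covers the additive-shock revenue function of Cohen et al. (2018),

$$\Pi_\omega(p)=\sum_t p_t\big(d_t(p_t)+\delta_t(\omega)\big)+w\Big(C-\sum_t\big(d_t(p_t)+\delta_t(\omega)\big)\Big). \tag{1}$$

Here C is the inventory, and $w(z)=\min\{oz,vz\}$ for an overbooking fee o and a salvage value v with $o\ge v\ge0$. Assumption 1 holds when $d_t$ is convex and $p\,d_t(p)$ is concave near $I_t$. Unlike those authors, we do not restrict policies to an affine family.

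### 2.2. Pairwise Comparisons

Throughout, $T\ge2$, $0<\alpha\le1/2$, and $R=(1-\alpha)/\alpha$. Expectations without a subscript are under P. The upper CVaR of X is

$$U_\alpha(X)=\max\{E_\mu X:\ \mu\text{ a probability},\ \mu\le P/\alpha\}=\min_{r\in\mathbb R}\Big\{r+\frac{E(X-r)^+}{\alpha}\Big\}; \tag{2}$$

see Rockafellar and Uryasev (2002). It is monotone, continuous, and positively homogeneous.

**DEFINITION 1.** *For $\kappa\ge1$, a policy p is κ-unbeaten if every policy s satisfies*

$$U_\alpha\big(\Pi(s)-\Pi(p)\big)\le\kappa\,U_\alpha\big(\Pi(p)-\Pi(s)\big). \tag{3}$$

*The factor $\kappa_\alpha(p)$ is the least such κ, or infinity if there is none. We write $\kappa(T,\alpha)$ for the supremum of $\inf_p\kappa_\alpha(p)$ over all T-period instances satisfying Assumption 1.*

Since $U_\alpha(X)+U_\alpha(-X)\ge0$, inequality (3) forces its right side to be nonnegative, so it remains true for larger κ. A factor of 1 means that no rival is more robust than p.

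## 3. Performance of the Standard Models

The SAA policy maximizes $E\,\Pi(p)$. The MaxMin, MinMax Regret, and MaxMin Ratio policies optimize the worst case over Ω of, respectively, revenue, its shortfall from the hindsight optimum, and its ratio to that optimum. These three policies do not depend on P.

**PROPOSITION 1.**

*(i) Under Assumption 1, every SAA policy is R-unbeaten. For each T and α, its factor equals R in some instance with linear demand.*

*(ii) Any rule that selects a policy without using the probabilities P has an unbounded factor over instances with linear demand.*

The SAA gives too little weight to a rare scenario in which a rival can gain a great deal. The worst-case models can give too much weight to a scenario that barely contributes to either tail. This suggests reweighting the scenarios within fixed limits.

## 4. Theoretical Guarantees

Define

$$\bar\kappa=\frac14\left(\sqrt{2^T}+\sqrt{2^T+4\alpha^{-1/2}}\right)^2,\qquad\text{so that}\qquad\bar\kappa=\sqrt{2^T\bar\kappa}+\alpha^{-1/2}. \tag{4}$$

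Because $2^T\le\sqrt{2^T\bar\kappa}\le(2^T+\bar\kappa)/2$, we have

$$2^T+\alpha^{-1/2}\le\bar\kappa\le2^T+2\alpha^{-1/2}. \tag{5}$$

### 4.1. Existence of a Reweighted Policy

**THEOREM 1.** *Under Assumption 1, there are a probability M with*

$$\frac{\alpha^{-1/2}}{\bar\kappa}\,P\le M\le\alpha^{-1/2}P$$

*and a policy p maximizing $E_M\Pi(p)$ such that p is $\bar\kappa$-unbeaten. In addition, every policy s satisfies*

$$E[\Pi(s)-\Pi(p)]\le\sqrt{2^T\alpha\bar\kappa}\;U_\alpha\big(\Pi(p)-\Pi(s)\big). \tag{6}$$

For fixed T, only a fraction $O(\alpha^{1/4})$ of the probability is moved, and the coefficient in (6) is also $O(\alpha^{1/4})$. A rival's advantage in average revenue is then small relative to its tail loss.

The proof splits the first-order optimality conditions under M into pieces that each involve at most $2^T$ scenarios. This gives every scenario a sensitivity score, with mean at most $2^T$. A fixed point places the movable probability on the highest scores. Each scenario then either has a small score, which limits what a rival can gain there, or has its maximum weight, which makes gains there costly to the rival.

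The same construction bounds the most extreme gain by the most extreme loss.

**PROPOSITION 2.** *Under Assumption 1, some policy p satisfies*

$$\max_\Omega\big(\Pi(s)-\Pi(p)\big)\le(2^T-1)\max_\Omega\big(\Pi(p)-\Pi(s)\big)$$

*for every policy s. The constant $2^T-1$ cannot be reduced.*

### 4.2. Tightness of the Guarantee

**THEOREM 2.** *For all $T\ge2$ and $0<\alpha\le1/2$,*

$$(1-8\alpha^{1/6})\min\{R,\bar\kappa\}\le\kappa(T,\alpha)\le\min\{R,\bar\kappa\}, \tag{7}$$

*and*

$$\kappa(T,\alpha)\ge\max\big\{\sqrt R,\ \min\{2^T-1,R\}\big\}. \tag{8}$$

*The lower bounds remain valid if the supremum is restricted to instances of (1) with linear demand and ample inventory, in which the firm observes only past shocks.*

In particular, a most robust policy need not exist for any α < 1/2. Combining (5), (7), and (8) gives three regimes.

**COROLLARY 1.** *Let $\alpha\to0$, with $T\ge2$ allowed to depend on α.*

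*(i) If $2^T\sqrt\alpha\to0$, then $\kappa(T,\alpha)\sim\alpha^{-1/2}$.*

*(ii) If $2^T\sqrt\alpha\to\infty$ and $2^T\alpha\le1$, then $\kappa(T,\alpha)\sim2^T$.*

*(iii) Whenever $2^T\alpha\ge1$, we have $\kappa(T,\alpha)=R$ exactly.*

Formula (4) also describes the transition between the first two regimes. When $2^T=\alpha^{-1/2}$, for example, the optimal factor is asymptotic to $\frac{3+\sqrt5}{2}\,\alpha^{-1/2}$. The lower bound in (7) is informative only for very small α, so Table 1 uses (8).

**Table 1. Worst-Case Factors for Two Periods**

| α | SAA (exact) | Reweighted policy (at most) | Best possible (at least) |
|---|---|---|---|
| 5% | 19 | 11.2 | 4.3 |
| 1% | 99 | 18.7 | 9.9 |
| 0.1% | 999 | 45.1 | 31.6 |

## 5. Conclusion

Pairwise tail comparisons need not have a winner among closed-loop pricing policies. For concave revenue and finitely many scenarios, we determined the unavoidable factor asymptotically in the tail level and uniformly in the horizon. It is achieved by maximizing expected revenue under a bounded reweighting of the scenarios.

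The results have two limitations. We do not give a polynomial-time algorithm for the weights. The guarantees also refer to P, so when P is an empirical distribution they are in-sample statements. Efficient computation and out-of-sample guarantees remain open.

## Appendix A: Proofs of Theorem 1 and Proposition 2

Given functions $h_1,\dots,h_T$ on Ω, call a probability μ *balanced* if

$$\sum_{\omega\in B}\mu(\omega)h_t(\omega)=0\quad\text{for all }t\text{ and all }B\in\mathcal F_{t-1}. \tag{9}$$

Let $\mathcal X(h)$ be the linear space of functions $\sum_tu_th_t$ with u nonanticipative. Each such function has mean zero under every balanced probability.

**LEMMA 1.** *Every balanced probability is a convex combination of balanced probabilities, each supported on at most $2^T$ scenarios.*

*Proof.* Call μ *t-balanced* if (9) holds for periods $t,\dots,T$. We show by backward induction that such a μ is a convex combination of t-balanced probabilities with supports of size at most $2^{T+1-t}$. For $t=T+1$, use point masses.

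Let μ be t-balanced. Conditioning on a cell of $\mathcal F_{t-1}$ preserves this property, because the partitions are nested. We may therefore assume that μ is supported on one such cell. By induction, $\mu=\sum_i\lambda_i\mu_i$ with $\lambda_i>0$, where each $\mu_i$ is $(t+1)$-balanced and supported on at most $2^{T-t}$ scenarios of that cell. The vector λ belongs to the polytope

$$\Big\{\lambda'\ge0:\ \sum_i\lambda'_i=1,\ \sum_i\lambda'_iE_{\mu_i}h_t=0\Big\}.$$

Each vertex has at most two nonzero coordinates. Writing λ as a convex combination of vertices completes the induction. ∎

**LEMMA 2.** *If M is balanced and has full support, there is a function $W\ge0$ such that*

$$E_MW\le2^T\quad\text{and}\quad E_M\min\{(1+X)^+,W\}\ge1\ \text{ for all }X\in\mathcal X(h). \tag{10}$$

*Proof.* Write $M=\sum_i\lambda_i\mu_i$ as in Lemma 1, and let $S_i$ be the support of $\mu_i$. Set

$$W(\omega)=\frac1{M(\omega)}\sum_{i:\,\omega\in S_i}\lambda_i.$$

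Then $E_MW=\sum_i\lambda_i|S_i|\le2^T$. For $Y=1+X$,

$$M(\omega)\min\{Y^+(\omega),W(\omega)\}\ge\sum_{i:\,\omega\in S_i}\lambda_i\min\{\mu_i(\omega)Y^+(\omega),1\}.$$

Summing over ω gives $E_M\min\{Y^+,W\}\ge\sum_i\lambda_i\min\{E_{\mu_i}Y^+,1\}$. The right side equals 1, since $E_{\mu_i}Y=1$. ∎

**LEMMA 3.** *Let $0<\gamma<1\le K$ and $\theta=2^T/(1-\gamma)$. There are a policy p, a probability M with $\gamma P\le M\le KP$, and functions $h_1,\dots,h_T$ and $W\ge0$ such that:*

*(a) M is balanced and (10) holds;*

*(b) for every policy s, some $X\in\mathcal X(h)$ satisfies $\Pi(s)-\Pi(p)\le X$;*

*(c) $W\le\theta$ on the set $\Omega_0=\{\omega:M(\omega)<KP(\omega)\}$.*

*Proof.* By Assumption 1, the superdifferentials $\partial\Pi_\omega$ are nonempty, convex, and uniformly bounded on the price box, and they have closed graphs. Consider tuples $(p,g,M,W)$ in which:

- p is a policy;
- each $g(\omega)\in\mathbb R^T$ lies in a fixed closed cube containing all these supergradients;
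- M lies in the polytope $\mathcal M$ of probabilities between γP and KP;
- $0\le W\le2^T/(\gamma\min_\omega P(\omega))$.

These tuples form a nonempty compact convex set. Put $h_t=g_t-E_M[g_t\mid\mathcal F_{t-1}]$. Then h is continuous in $(g,M)$, and M is balanced for h.

Map each tuple to the set of all $(p',g',M',W')$ such that:

- $p'$ maximizes $E_M\sum_tg_ts_t$ over policies s;
- $g'(\omega)\in\partial\Pi_\omega(p(\omega))$ for all ω;
- $M'$ maximizes $E_{M'}W$ over $\mathcal M$;
- $W'\ge0$ satisfies (10) for M and h.

The last set is nonempty by Lemma 2, and it is convex because the minimum in (10) is concave in W. Its members obey the required upper bound, since $E_MW'\le2^T$. It has a closed graph because, for each fixed u, the inequalities in (10) are continuous in $(g,M,W')$. The other three sets are also nonempty and convex, with closed graphs. Kakutani's (1941) theorem, which applies to exactly such self-maps of a compact convex set, gives a fixed point. This proves (a).

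For (b), let $u=s-p$. Prices on different cells can be changed separately, so the maximizing property of p gives $u_tE_M[g_t\mid\mathcal F_{t-1}]\le0$ everywhere. By concavity,

$$\Pi(s)-\Pi(p)\le\sum_tu_tg_t\le\sum_tu_th_t.$$

For (c), let $\omega_0\in\Omega_0$. Every ω with $M(\omega)>\gamma P(\omega)$ has $W(\omega)\ge W(\omega_0)$, since otherwise moving mass from ω to $\omega_0$ would increase $E_MW$. Hence

$$(1-\gamma)W(\omega_0)\le\sum_\omega\big(M(\omega)-\gamma P(\omega)\big)W(\omega)\le2^T.\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 3 with $K=\alpha^{-1/2}$ and $\gamma=K/\bar\kappa$. By (4),

$$1-\gamma=\sqrt{2^T/\bar\kappa},\qquad\theta+\frac1{K\alpha}=\bar\kappa,\qquad\frac K\gamma=\bar\kappa.$$

Fix a rival s, put $D=\Pi(s)-\Pi(p)$, and take X from (b). Then $E_MD\le E_MX=0$, so p maximizes $E_M\Pi$. Since $D\le X$, it suffices for (3) to prove $U_\alpha(X)\le\bar\kappa\,U_\alpha(-X)$.

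Let r attain the minimum in (2) for $-X$. Set $Y=X+r$, $y=EY^-/\alpha$, and $L=E_MY^-$, where $Y^-=\max\{-Y,0\}$. Then

$$U_\alpha(-X)=r+y,\qquad L\le K\alpha y,\qquad E_MY^+=r+L.$$

*Case $r>0$.* Applying (10) to $X/r$ gives $E_M\min\{Y^+,rW\}\ge r$. Subtracting this from $E_MY^+$ yields $E_M(Y-rW)^+\le L$.

Let $Z=(Y-\theta r)^+$. By (c), $E_M[Z\mathbf 1_{\Omega_0}]\le L$. Also $E_MZ\le r+L$. We have $P\le M/\gamma$ on $\Omega_0$ and $P=M/K$ elsewhere, so

$$EZ\le\Big(\frac1\gamma-\frac1K\Big)E_M[Z\mathbf 1_{\Omega_0}]+\frac1KE_MZ\le\frac L\gamma+\frac rK.$$

Using the threshold $(\theta-1)r$ in (2),

$$U_\alpha(X)\le(\theta-1)r+\frac{EZ}\alpha\le\Big(\theta-1+\frac1{K\alpha}\Big)r+\frac K\gamma\,y\le\bar\kappa(r+y).$$

*Case $r\le0$.* Using the threshold $-r$ in (2),

$$U_\alpha(X)\le-r+\frac{E_MY^+}{\gamma\alpha}\le\Big(\frac{\bar\kappa}{\sqrt\alpha}-1\Big)r+\bar\kappa y.$$

The coefficient of r is at least $\bar\kappa$, because $\bar\kappa\ge4$ and $\alpha\le1/2$. The right side is therefore at most $\bar\kappa(r+y)$.

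It remains to prove (6). By (5), $\bar\kappa\le2^T/\alpha$, which gives $K/(1-\gamma)\le1/\alpha$. The probability $\mu=(M-\gamma P)/(1-\gamma)$ is thus feasible in (2). From $E_MD\le0$ we obtain

$$ED\le\frac{1-\gamma}\gamma E_\mu(-D)\le\sqrt{2^T\alpha\bar\kappa}\;U_\alpha(-D).\qquad∎$$

*Proof of Proposition 2.* Apply Lemma 3 with $K>1/\min_\omega P(\omega)$, so that $\Omega_0=\Omega$. For a rival s, take D and X as above, and let $r=\max(-X)\ge0$. If $r=0$, then $X=0$, because $E_MX=0$. If $r>0$, then $1+X/r$ is nonnegative with M-mean 1, so (10) forces $1+X/r\le W\le\theta$. In both cases,

$$\max D\le\max X\le(\theta-1)r\le(\theta-1)\max(-D).$$

Let $\gamma\to0$ and take a convergent subsequence of the policies. The limit satisfies the claim. Sharpness follows from step 2 of Appendix C with $\alpha=2^{-T}$, where $U_\alpha$ is the maximum. ∎

## Appendix B: Linear-Demand Instances and Proof of Proposition 1

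All lower bounds use the following family. A scenario is a pair $(j,\delta)$. The shock path $\delta\in\{0,1\}^T$ has a distribution $P_0$ with full support. The signal j is uniform on $\{1,\dots,n\}$ and independent of δ. The firm learns j after period 1 and $\delta_t$ after period t.

In (1), take $d_t(p)=2-p/2$, $I_t=[0,4]$, $C=4T$, and $v=0$. The terminal value vanishes, so

$$\Pi(p)=\sum_tp_t(2-p_t/2+\delta_t).$$

The signal is only a convenience. Replacing the first shock by $\delta_1+\eta j$, for small $\eta>0$, produces the same partitions from the shocks alone. If these perturbed instances have κ-unbeaten policies along a sequence $\eta\to0$, then any limit policy is κ-unbeaten at $\eta=0$. The lower bounds therefore carry over to the restricted supremum in Theorem 2.

Fix a policy p with finite factor κ, and write $q_t=p_t-2$.

**LEMMA 4.** *We have $0<q_t<1$ everywhere. Every $X=\sum_tu_t(\delta_t-q_t)$ with u nonanticipative satisfies $U_\alpha(X)\le\kappa U_\alpha(-X)$.*

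*Proof.* We have $\Pi(p+\varepsilon u)-\Pi(p)=\varepsilon X-\frac{\varepsilon^2}2\sum_tu_t^2$. Dividing (3) by ε and letting $\varepsilon\downarrow0$ proves the inequality for every feasible direction u.

If $q_t\le0$ on a cell, raising that one price is feasible and gives a nonzero $X\ge0$. Then $U_\alpha(X)>0\ge\kappa U_\alpha(-X)$, a contradiction. If $q_t\ge1$, lower the price instead. Hence all prices are interior, and all directions are feasible. ∎

We also use a consequence of (2) and $\alpha\le1/2$:

$$P(X\ne0)\le\alpha\quad\Longrightarrow\quad U_\alpha(X)=EX^+/\alpha. \tag{11}$$

For each j, define a probability on shock paths by

$$Q_j(\delta)=\prod_tq_t(j,\delta)^{\delta_t}\big(1-q_t(j,\delta)\big)^{1-\delta_t}.$$

**LEMMA 5.** *(a) Choose paths $\delta^1,\dots,\delta^n$ with a common first coordinate, and let $Y(j,\delta)=\mathbf 1\{\delta=\delta^j\}/Q_j(\delta^j)$. Then $U_\alpha(Y)\le\kappa+1$.*

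*(b) If $n\ge1/\alpha$ and the paths $\delta\ne\delta'$ have the same first coordinate, then for every j,*

$$\frac{P_0(\delta')}{Q_j(\delta')}\le\kappa\,\frac{P_0(\delta)}{Q_j(\delta)}.$$

*Proof.* Suppose that $X(j,\cdot)$ has $Q_j$-mean zero for each j, and that its conditional mean given $\delta_1$ does not depend on j. Since the shocks are binary, the martingale $E_{Q_j}[X\mid\delta_1,\dots,\delta_t]$ has increments $u_t(\delta_t-q_t)$, where $u_t$ depends only on j and earlier shocks. The coefficient $u_1$ does not depend on j. Thus u is nonanticipative, and Lemma 4 applies to X.

For (a), take $X=Y-1$. It meets both conditions because $q_1$ does not depend on j, and it has $U_\alpha(-X)\le1$. For (b), take $X=\mathbf 1_{(j,\delta')}/Q_j(\delta')-\mathbf 1_{(j,\delta)}/Q_j(\delta)$ and apply (11) to X and $-X$. ∎

Let $\mathcal I(x)$ be the instance with $n=\lceil1/\alpha\rceil$ and independent shocks, where $\delta_2=1$ with probability x and the other shocks are uniform. Each cell $B\in\mathcal F_1$ has probability at most α. Applying Lemma 4 and (11) to $X=(q_2-\delta_2)\mathbf 1_B$ gives

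$$\kappa\ge\frac{1-x}x\cdot\frac{q_2(B)}{1-q_2(B)}\quad\text{for every }B\in\mathcal F_1. \tag{12}$$

When $x=\alpha$, take instead $X=\delta_2/q_2-1$. Then $U_\alpha(X)\ge E[X\mid\delta_2=1]$ and $U_\alpha(-X)\le1$, so

$$\kappa\ge\min_{B\in\mathcal F_1}\frac{1-q_2(B)}{q_2(B)}. \tag{13}$$

*Proof of Proposition 1.* Let p be an SAA policy in any instance, let $D=\Pi(s)-\Pi(p)$, and let μ attain $U_\alpha(D)$ in (2). The probability $\nu=(P-\alpha\mu)/(1-\alpha)$ is also feasible in (2). Since $ED\le0$,

$$\alpha U_\alpha(D)\le(1-\alpha)E_\nu(-D)\le(1-\alpha)U_\alpha(-D).$$

In $\mathcal I(\alpha)$, the SAA policy has $q_2=\alpha$, so (13) shows that its factor is exactly R. This proves (i).

For (ii), the rule selects the same policy in every $\mathcal I(x)$. For each x, its factor is either infinite or bounded below by (12), and that bound diverges as $x\to0$. ∎

## Appendix C: Proof of Theorem 2

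The upper bound follows from Theorem 1 and Proposition 1(i). For the lower bounds, write $A=2^T$, and let p be any policy with finite factor κ in the instance under consideration.

**Step 1: the square-root bound.** In $\mathcal I(\alpha)$, multiply (13) by (12) at the minimizing cell. This gives $\kappa^2\ge R$.

**Step 2: the horizon bound.** Take $n=1$ and $P_0$ uniform. Some path has $Q_1(\delta)\le1/A$. Lemma 5(a) for this path gives

$$\kappa+1\ge\frac{\min\{1,1/(A\alpha)\}}{Q_1(\delta)}\ge\min\{A,1/\alpha\}.$$

Steps 1 and 2 prove (8).

**Step 3: combining the two effects.** Let $T\ge3$, and let $\ell\ge2$ be an integer with $A\ell\alpha<1$. Take $n\ge1/\alpha$ divisible by ℓ. For each value of $\delta_1$, assign probabilities to the $A/2$ paths with that value as follows:

- one *rare* path has probability $\alpha/\ell$;
- each of $A/2-2$ *intermediate* paths has probability $(\ell-1)\alpha$;
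- one *common* path has the probability b that brings the total to 1/2.

Then $2b\ge1-A\ell\alpha>0$.

One value of $\delta_1$ has $Q_j$-probability at most 1/2 for all j, because $q_1$ does not depend on j. From now on, consider only paths with this value. Let $m_j$ be the least $Q_j$-probability of an intermediate path, and set $e_j=(A-4)m_j$. Then

$$0<Q_j(\text{common})\le\frac{1-e_j}2,$$

so $0<e_j<1$. Lemma 5(b) gives

$$\frac{P_0(\text{rare})}{Q_j(\text{rare})}\ge\frac b{\kappa\,Q_j(\text{common})}\ge\frac{1-A\ell\alpha}{\kappa(1-e_j)}. \tag{14}$$

Split the signals into ℓ blocks of equal size. For a block J, apply Lemma 5(a) with an intermediate path of $Q_j$-probability $m_j$ when $j\in J$, and with the rare path when $j\notin J$. The resulting Y is nonzero with probability at most $(\ell-1)\alpha/\ell+\alpha/\ell=\alpha$. By (11), $EY/\alpha\le\kappa+1$. Averaging over the blocks and using (14),

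$$\kappa+1\ge\Big(1-\frac1\ell\Big)\frac1n\sum_{j=1}^n\left[\frac{A-4}{e_j}+\frac{1-A\ell\alpha}{\alpha\kappa(1-e_j)}\right].$$

For $a,c\ge0$ and $0<e<1$, the Cauchy–Schwarz inequality gives $a/e+c/(1-e)\ge(\sqrt a+\sqrt c)^2$. With $\rho=(1-1/\ell)(1-A\ell\alpha)$, it follows that

$$\kappa+1\ge\rho\left(\sqrt{A-4}+\frac1{\sqrt{\alpha\kappa}}\right)^2.$$

By (4), $\sqrt{\bar\kappa}=\sqrt A+1/\sqrt{\alpha\bar\kappa}$. If $\kappa\le\bar\kappa$, the expression in parentheses is therefore at least $\sqrt{\bar\kappa}-2$. Hence

$$\kappa\ge\rho\big(\sqrt{\bar\kappa}-2\big)^2-1. \tag{15}$$

This inequality holds trivially if $\kappa>\bar\kappa$.

**Step 4: a uniform bound.** We may assume $8\alpha^{1/6}<1$, since otherwise the lower bound in (7) is trivial. Recall from (5) that $\bar\kappa\ge\max\{A,\alpha^{-1/2}\}$.

If $T=2$, step 1 and (4) give

$$\kappa(T,\alpha)\ge(1-\alpha)\alpha^{-1/2}=(1-\alpha)\big(\bar\kappa-2\sqrt{\bar\kappa}\big)\ge(1-3\alpha^{1/4})\bar\kappa.$$

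If $A>\alpha^{-2/3}$, then (5) gives $A-1\ge\bar\kappa-3\alpha^{-1/2}\ge(1-3\alpha^{1/6})\bar\kappa$, and step 2 proves the claim.

In the remaining case, $T\ge3$ and $A\le\alpha^{-2/3}$. Take $\ell=\lceil\alpha^{-1/6}\rceil$. Then $A\ell\alpha\le2\alpha^{1/6}<1$ and $\rho\ge1-3\alpha^{1/6}$. By (15),

$$\kappa(T,\alpha)\ge\big(1-3\alpha^{1/6}-4\alpha^{1/4}-\alpha^{1/2}\big)\bar\kappa\ge(1-8\alpha^{1/6})\bar\kappa.\qquad∎$$

## References

Bernardo, A. E., O. Ledoit. 2000. Gain, loss, and asset pricing. *J. Polit. Econ.* **108**(1): 144–172.

Bertsimas, D., S. C. M. ten Eikelder, D. den Hertog, N. Trichakis. 2020. Pareto adaptive robust optimality via a Fourier–Motzkin elimination lens. arXiv:2012.04419.

Besbes, O., A. Rieger. 2026. How risky is your data-driven policy? arXiv:2611.04292.

Biglova, A., S. Ortobelli, S. T. Rachev, S. Stoyanov. 2004. Different approaches to risk estimation in portfolio theory. *J. Portfolio Manage.* **31**(1): 103–112.

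Cohen, M. C., R. Lobel, G. Perakis. 2018. Dynamic pricing through data sampling. *Prod. Oper. Manag.* **27**(6): 1074–1088.

Dubins, L. E. 1962. On extreme points of convex sets. *J. Math. Anal. Appl.* **5**(2): 237–244.

Geoffrion, A. M. 1968. Proper efficiency and the theory of vector maximization. *J. Math. Anal. Appl.* **22**(3): 618–630.

Greenberg, J. 1979. Consistent majority rules over compact sets of alternatives. *Econometrica* **47**(3): 627–636.

Iancu, D. A., N. Trichakis. 2014. Pareto efficiency in robust optimization. *Management Sci.* **60**(1): 130–147.

Jacod, J., A. N. Shiryaev. 1998. Local martingales and the fundamental asset pricing theorems in the discrete-time case. *Finance Stoch.* **2**(3): 259–273.

Kakutani, S. 1941. A generalization of Brouwer's fixed point theorem. *Duke Math. J.* **8**(3): 457–459.

Kiefer, J., J. Wolfowitz. 1960. The equivalence of two extremum problems. *Canad. J. Math.* **12**: 363–366.

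Langberg, M., L. J. Schulman. 2010. Universal ε-approximators for integrals. *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 598–607.

Poursoltani, M., E. Delage, A. Georghiou. 2024. Risk-averse regret minimization in multistage stochastic programs. *Oper. Res.* doi:10.1287/opre.2022.2429.

Rockafellar, R. T., S. Uryasev. 2002. Conditional value-at-risk for general loss distributions. *J. Bank. Finance* **26**(7): 1443–1471.
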